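\documentclass[10pt]{article}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Convergence for\\ PnP Algorithms with Linear Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Plug-and-Play (PnP) algorithm reconstructs an image by running a proximal method with a denoiser in place of a proximal operator. Sinha and Chaudhury proved that, for symmetric and kernel denoisers and the standard linear inverse problems, every such algorithm minimizes a strongly convex function, and that both its objective values and its iterates converge. We derive their theorem by completing the square twice. The first square shows at once that the denoiser is a proximal operator and that its regularizer dominates a graph Laplacian energy. The second shows that the objective gap is a squared norm of the error. Singular and nonsymmetric denoisers need no separate treatment.
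\end{abstract}

\section{Introduction}

Plug-and-Play (PnP) algorithms alternate between fitting the measurements and applying a denoiser \cite{sreehari}. Since the denoiser is not derived from an objective function, it is not clear in advance whether the iterations converge, or to what. The question can be settled for symmetric linear denoisers \cite{sreehari,teodoro} and for kernel denoisers \cite{gavaskar,nair21}. For these, PnP solves a problem of the form
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ f(x),\qquad f=\ell+\lambda g,
\end{equation}
with a quadratic loss $\ell$, a convex regularizer $g$, and $\lambda>0$. Sinha and Chaudhury \cite[Thm.~4.1]{SC} showed that, in inpainting, deblurring, and superresolution, any PnP algorithm converges to the unique solution of \eqref{eq:P}.

Their proof has five stages. A regularizer is built from the pseudoinverse of a symmetric denoiser, and its proximal operator is found by subdifferential calculus. A null-space computation with the pseudoinverse gives a criterion for strong convexity. Both results are carried over to kernel denoisers by a similarity transform. The criterion is checked by the Perron--Frobenius theorem. Finally, iterate convergence is deduced from the textbook objective guarantee of the proximal method, using coercivity, lower semicontinuity, and subsequences.

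\textbf{Contributions}. We replace the first three stages by one identity, which is checked by expanding its two sides (Lemma~\ref{lem:square}). It bounds the regularizer below by a weighted sum of squared pixel differences, whose zeros are visibly the constant images. This removes the fourth stage. A second completion of the square removes the fifth. We obtain the full convergence theorem (Thm.~\ref{thm:main}), together with the strong convexity criteria in \cite[Thms.~3.2 and 3.3]{SC}. The only input beyond linear algebra is the textbook guarantee that \cite{SC} also uses. For the four algorithms named there, we show that even this citation can be dropped.

\textbf{Organization}. Sec.~\ref{sec:back} fixes the model, and Sec.~\ref{sec:sc} contains the two squares. The convergence theorem is stated and compared with earlier work in Sec.~\ref{sec:conv}. Its deduction from Sec.~\ref{sec:sc} takes a few lines and is in the Appendix.

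\textbf{Notations}. The null space, range, and fixed points of a matrix $M$ are $\cN(M)$, $\cR(M)$, and $\fix(M)$, and $e$ is the vector of ones. We write $M\succeq0$ ($M\succ 0$) if $M$ is symmetric and positive semidefinite (definite). Recall that for $M\succeq0$, we have $x^\top Mx=0$ only if $Mx=0$. The class of proper closed convex functions on $\R^n$ is $\Gamma_0$. For a Euclidean norm $\|\cdot\|$ and $g\in\Gamma_0$, the minimizer of $\frac12\|\cdot-y\|^2+g$ is $\prox_g(y)$. A function $f$ is strongly convex if $f-\frac t2\|\cdot\|^2$ is convex for some $t>0$, and the largest such $t$ is its index.

\section{Background}\label{sec:back}

The loss is $\ell(x)=\frac12\|Ax-b\|_2^2$, where $A\in\R^{m\times n}$ and $b\in\R^m$. As in \cite{SC}, sampling sets are nonempty and blurs are nonzero with nonnegative taps. Thus $Ae\neq0$ in inpainting, deblurring, and superresolution. We use nothing else about these problems.

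We consider nonzero denoisers of the form
\begin{equation}\label{eq:W}
W=D^{-1}K,\qquad D\succ0,\quad K\succeq 0,\quad D-K\succeq 0.
\end{equation}
Following \cite{gavaskar}, we take norms, gradients, and proximal operators with respect to $\ip xy=x^\top Dy$. When $D\neq I$, this gives the scaled PnP algorithms used in \cite{SC}. Since $\ip{Wx}{y}=x^\top Ky$, the operator $W$ is self-adjoint. The Laplacian energy
\[
\psi(x)=\tfrac12\,x^\top(D-K)x
\]
is nonnegative, vanishes exactly on $\fix(W)$, and has gradient $x-Wx$.

Both families of denoisers in \cite{SC} satisfy \eqref{eq:W}. For a symmetric $W$ with spectrum in $[0,1]$, take $D=I$ and $K=W$. For a \emph{kernel denoiser}, $K\succeq0$ has nonnegative entries and positive row sums, and $D=\diag(Ke)$. In this case
\begin{equation}\label{eq:lap}
\psi(x)=\frac12\sum_{i<j}K_{ij}(x_i-x_j)^2,
\end{equation}
so $D-K\succeq0$. A kernel denoiser is \emph{irreducible} if the graph joining $i$ and $j$ whenever $K_{ij}>0$ is connected. A stochastic $W\succeq0$, as in \cite[Cor.~3.1]{SC}, is a kernel denoiser with $D=I$.

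\begin{definition}\label{def:phi}
The regularizer of $W$ is
\[
\varphi(x)=\tfrac12\ip{x}{z-x}\quad\text{if }x=Wz,\qquad\quad \varphi(x)=+\infty\quad\text{if }x\notin\cR(W).
\]
\end{definition}

The choice of $z$ is immaterial, because $Wz=Wz'$ gives $\ip{x}{z-z'}=\ip{z}{W(z-z')}=0$. Choosing $z$ linearly in $x$ shows that $\varphi$ is a quadratic form on $\cR(W)$.

We remark, only for comparison, that this is the regularizer of \cite{SC}. For symmetric $W$, their formula at $x=Wz$ reads $\frac12x^\top W^\dagger(I-W)x=\frac12z^\top WW^\dagger W(I-W)z=\frac12x^\top(z-x)$. For a kernel denoiser, they apply this formula to $W_s=D^{1/2}WD^{-1/2}$ at the point $D^{1/2}x=W_sD^{1/2}z$, which gives $\frac12x^\top D(z-x)$.

\section{Strong Convexity of PnP}\label{sec:sc}

The following identity supplies everything we need about $\varphi$.

\begin{lemma}\label{lem:square}
Let $W$ satisfy \eqref{eq:W}. For all $y,z\in\R^n$ and $x=Wz$,
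\begin{equation}\label{eq:square}
\tfrac12\|x-y\|^2+\varphi(x)=\psi(y)+\tfrac12(z-y)^\top K(z-y).
\end{equation}
Consequently, $\varphi\geqslant\psi$, the zero set of $\varphi$ is $\fix(W)$, $\varphi\in\Gamma_0$, and $W=\prox_\varphi$.
\end{lemma}

\begin{proof}
Since $Kz=Dx$, both sides of \eqref{eq:square} expand to $\frac12\|y\|^2-\ip xy+\frac12\ip xz$.

Put $y=x$. This gives $\varphi\geqslant\psi\geqslant0$, so every zero of $\varphi$ lies in $\fix(W)$. Conversely, $\varphi$ vanishes on $\fix(W)$, where we can take $z=x$. As a nonnegative quadratic form on a subspace, $\varphi$ is in $\Gamma_0$.

Now fix $y$ and vary $z$. The right side of \eqref{eq:square} is smallest exactly when $K(z-y)=0$, that is, when $x=Wy$. Hence $\prox_\varphi(y)=Wy$.
\end{proof}

We next complete the square in the objective. The case of main interest is $g=\varphi$. The same words apply to $g=\psi$, which we will need for half-quadratic splitting (HQS).

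\begin{theorem}\label{thm:sc}
Let $W$ satisfy \eqref{eq:W}, and let $f=\ell+\lambda g$ with $\lambda>0$ and $g\in\{\varphi,\psi\}$. Let $\V$ be the subspace on which $g$ is finite, and put
\[
q(v)=\tfrac12\|Av\|_2^2+\lambda g(v),\qquad \mu=\min\{2q(v):\ v\in\V,\ \|v\|=1\}.
\]
Then $f$ is strongly convex if and only if
\begin{equation}\label{eq:null}
\cN(A)\cap\fix(W)=\{0\}.
\end{equation}
In that case its index is $\mu$, and there is $x^*\in\V$ such that
\begin{equation}\label{eq:gap}
f(x)-f(x^*)=q(x-x^*)\geqslant\frac\mu2\|x-x^*\|^2\qquad(x\in\R^n).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:square}, $q$ is a nonnegative quadratic form on $\V$ with zero set $\cN(A)\cap\fix(W)$. So \eqref{eq:null} says that $\mu>0$. Since
\[
f(x)=q(x)-b^\top Ax+\tfrac12\|b\|_2^2,
\]
the function $f-\frac t2\|\cdot\|^2$ is convex exactly when $q-\frac t2\|\cdot\|^2\geqslant0$ on $\V$, that is, when $t\leqslant\mu$.

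If $\mu>0$, then $2q(v)=[v,v]$ for an inner product $[\cdot,\cdot]$ on $\V$. Write the linear functional $v\mapsto b^\top Av$ on $\V$ as $[x^*,\cdot\,]$. Then $f(x)=\frac12[x-x^*,x-x^*]+\text{const}$ on $\V$, which gives \eqref{eq:gap}. Outside $\V$, both $f(x)$ and $q(x-x^*)$ are $+\infty$.
\end{proof}

\begin{corollary}\label{cor:imaging}
Condition \eqref{eq:null} holds for every irreducible kernel denoiser, symmetric or not, in inpainting, deblurring, and superresolution.
\end{corollary}

\begin{proof}
If $Wv=v$, then $\psi(v)=0$. By \eqref{eq:lap}, $v_i=v_j$ along every edge of a connected graph, so $v=ce$ for some $c\in\R$. If also $Av=0$, then $c=0$, because $Ae\neq0$.
\end{proof}

Irreducibility is assumed in \cite[Cor.~3.1]{SC} and left implicit in \cite[Cor.~3.2]{SC}. It cannot simply be omitted: $K=I$ gives $\varphi=0$, and then a missing pixel can take any value.

\section{Convergence Analysis}\label{sec:conv}

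We first spell out what is meant by ``any PnP algorithm''. In \cite{SC}, the term covers algorithms derived from proximal methods whose objective values are known to converge on solvable convex problems. We state this property in a form that also admits splitting methods, which keep two copies $x_k,y_k$ of the variable. For other methods, take $y_k=x_k$.

\begin{definition}\label{def:pnp}
A classical proximal method is an iteration for \eqref{eq:P} that accesses $g$ through $\prox_g$ and has the following guarantee. Whenever $g\in\Gamma_0$ and $f$ attains its minimum $\nu$, we have, from any initialization,
\begin{equation}\label{eq:G}
\ell(y_k)+\lambda g(x_k)\to\nu\qquad\text{and}\qquad x_k-y_k\to0.
\end{equation}
A PnP algorithm is obtained by writing $W$ for $\prox_g$, either in such a method or in HQS.
\end{definition}

With the step size $\gamma=1/\lambda$, the four algorithms named in \cite{SC} are
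\begin{align*}
\text{ISTA, FISTA:}\quad & w_k=x_k+\alpha_k(x_k-x_{k-1}),\quad x_{k+1}=W\big(w_k-\gamma\nabla\ell(w_k)\big);\\
\text{ADMM:}\quad & y_{k+1}=\prox_{\gamma\ell}(x_k-u_k),\quad x_{k+1}=W(y_{k+1}+u_k),\\
& u_{k+1}=u_k+y_{k+1}-x_{k+1};\\
\text{HQS:}\quad & x_{k+1}=\prox_{\gamma\ell}(Wx_k).
\end{align*}
Here $\alpha_k=0$ in ISTA, and $\alpha_k\in[0,1)$ is the usual momentum in FISTA. The textbook results are as follows. Suppose that the sum of a convex function with $L$-Lipschitz gradient and a function in $\Gamma_0$ has a minimizer. Then the objective values of ISTA and FISTA converge to the minimum for $0<\gamma\leqslant1/L$ \cite[Thms.~10.21 and 10.34]{beck}, and ADMM satisfies \eqref{eq:G} for every $\gamma>0$ \cite[Sec.~3.2.1]{boyd}. The multiplier required in \cite{boyd} is the negative gradient of the smooth term at a minimizer. We can now state the main result.

\begin{theorem}[{\cite[Thm.~4.1]{SC}}]\label{thm:main}
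Let $W$ be an irreducible kernel denoiser, symmetric or not, and let $A$ model inpainting, deblurring, or superresolution. More generally, let $W$ and $A$ satisfy \eqref{eq:W} and \eqref{eq:null}. Then every PnP algorithm is a proximal method applied to the convex problem \eqref{eq:P}, with $g=\psi$ for HQS and $g=\varphi$ otherwise. This problem has a unique minimizer $x^*$, and from any initialization,
\[
f(x_k)\to f(x^*)\qquad\text{and}\qquad x_k\to x^*.
\]
\end{theorem}

The proof is in Sec.~\ref{app:main}. HQS is not singled out in \cite{SC}, but it does need its own regularizer. For example, let $A=I$, $\lambda=1$, $b=(1,-1)^\top$, and $W=\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. Then $\ell+\varphi$ is minimized at $b/2$, whereas HQS has $x_k\to2b/3$ and $Wx_k\to b/3$.

Several ingredients of the proof have precedents. The closest is the work of Nair and Chaudhury \cite{nair22}, who substitute $x=Wz$ to remove the pseudoinverse from the normal equations. They prove that a minimizer exists, and that it is unique when $W$ is nonsingular. The energy $\psi$ is the regularizer of RED \cite{romano}, and Chan \cite{chan} compared it with $\varphi$ for symmetric filters. Identity \eqref{eq:square} makes explicit that $\psi$ is the Moreau envelope \cite{moreau} of $\varphi$. The inequality $\varphi\geqslant\psi$ was obtained by Hurault, Leclaire, and Papadakis \cite{hurault-prox} for a class of injective nonlinear denoisers, and the reading of HQS as ISTA with a gradient step on $\psi$ comes from \cite{hurault-gs}. Our observation is that \eqref{eq:square}, which holds for singular and nonsymmetric $W$ alike, is enough to prove Thm.~\ref{thm:main}.

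Condition \eqref{eq:null} appears in \cite{athalye}. That paper and its successors \cite{sinha-fista,sinha-linear,mukherjee} bound the norm or spectral radius of the iteration matrix, one algorithm at a time. They obtain linear rates, which Thm.~\ref{thm:main} does not assert. The strong convexity of the RED objective under \eqref{eq:null} is noted in \cite{mukherjee} for symmetric denoisers.

\section{Conclusion}

The convergence theorem of Sinha and Chaudhury rests on two quadratic identities. Identity \eqref{eq:square} identifies the problem that PnP solves and the directions in which its regularizer is flat. When the forward operator detects those directions, identity \eqref{eq:gap} turns objective convergence into iterate convergence, whichever algorithm produced the iterates.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:square}, $W=\prox_\varphi$ with $\varphi\in\Gamma_0$. So the PnP version of a classical proximal method is that method applied to \eqref{eq:P} with $g=\varphi$. Since $Wx=x-\gamma\nabla(\lambda\psi)(x)$, PnP-HQS is ISTA for $\ell+\lambda\psi$ with $\lambda\psi$ as the smooth term. Its step $\gamma=1/\lambda$ is admissible because $\|I-W\|\leqslant1$ by \eqref{eq:W}.

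By Corollary~\ref{cor:imaging} and \eqref{eq:gap}, $f$ has a unique minimizer $x^*$, so \eqref{eq:G} holds. As $g\geqslant0$, the vectors $Ay_k-b$ are bounded, and $x_k-y_k\to0$ then gives $\ell(x_k)-\ell(y_k)\to0$. Therefore, by \eqref{eq:gap} and \eqref{eq:G},
\[
\frac\mu2\|x_k-x^*\|^2\leqslant f(x_k)-f(x^*)\to0 .
\]
This proves both limits. \qed

\subsection{The four algorithms without the textbook results}

The proof above is complete. We add a direct check for ISTA, FISTA, ADMM, and HQS, to show that little is borrowed from \cite{beck,boyd}. The telescoping quantities are standard; see \cite{chambolle} for FISTA and \cite{lions} for Douglas--Rachford splitting, which underlies ADMM.

Dividing $A$ and $b$ by $\sqrt\lambda$, we may take $\lambda=\gamma=1$. Let $u^*=-\nabla\ell(x^*)$, so that $\prox_\ell(x^*-u^*)=x^*$. If $g=\psi$, optimality of $x^*$ says that $Wx^*=x^*-u^*$. If $g=\varphi$, it says that $x^*$ minimizes $\varphi-\ip{u^*}{\cdot}$, and hence also $\varphi+\frac12\|\cdot-x^*-u^*\|^2$, so that $W(x^*+u^*)=x^*$. Thus each recursion has the constant solution $x_k=y_k=w_k=x^*$, $u_k=u^*$. The recursions are affine, so after subtracting this solution we may assume that $b=0$ and $x^*=0$. By \eqref{eq:gap}, it remains to show that $q(x_k)\to0$. Put $H=D^{-1}A^\top A$, so that $\nabla\ell=H$ and $\prox_\ell=(I+H)^{-1}$. Below, $k\geqslant1$.

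\textbf{ISTA and FISTA}. The step size condition says that $S=I-H$ is positive semidefinite for $\ip\cdot\cdot$. The inner product in the proof of Thm.~\ref{thm:sc} is $[x,v]=\ip{z-Sx}{v}$ for $x=Wz$. With $d_k=x_k-x_{k-1}$, the update $x_{k+1}=WSw_k$ therefore gives
\begin{equation}\label{eq:fista}
[x_{k+1},v]=\ip{S(\alpha_kd_k-d_{k+1})}{v}\qquad(v\in\V).
\end{equation}
Taking $v=d_{k+1}$ and using $|\alpha_k|\leqslant1$, we get
\[
q(x_{k+1})-q(x_k)+q(d_{k+1})\leqslant\tfrac12\ip{Sd_k}{d_k}-\tfrac12\ip{Sd_{k+1}}{d_{k+1}}.
\]
Summing shows that $\sum_kq(d_{k+1})<\infty$, so $d_k\to0$. Then \eqref{eq:fista} gives $x_k\to0$ in $\V$, and so $q(x_k)\to0$.

\textbf{ADMM}. Put $z_k=x_k+u_k$. Then $x_k=Wz_k$, so $2\varphi(x_k)=\ip{x_k}{u_k}$. Moreover, $z_{k+1}=y_{k+1}+u_k$ and $Hy_{k+1}=x_k-u_k-y_{k+1}$. Expanding both sides verifies that
\[
\|z_k\|^2-\|z_{k+1}\|^2=\|x_k-y_{k+1}\|^2+2\|Ay_{k+1}\|_2^2+4\varphi(x_k).
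\]
The left side telescopes, so the three nonnegative terms on the right tend to zero. Hence $Ax_k\to0$ and $q(x_k)\to0$.

\textbf{HQS}. From $(I+H)x_{k+1}=Wx_k$ and $K\succeq0$, we have
\[
2q(x_{k+1})=\ip{(H+I-W)x_{k+1}}{x_{k+1}}=(x_k-x_{k+1})^\top Kx_{k+1}
\leqslant\tfrac12x_k^\top Kx_k-\tfrac12x_{k+1}^\top Kx_{k+1}.
\]
The right side telescopes, so $q(x_k)\to0$. \qed

\end{document}
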